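# Exact error exponents for convex sieve estimators of the drift of a recurrent scalar diffusion

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A single continuously observed path of a recurrent scalar diffusion

$$dX_t=g(X_t)\,dt+\sigma\,dW_t,\qquad X_0=x_0, \tag{1.1}$$

with constant $\sigma>0$, eventually reveals the drift. Geman [10] showed that Grenander's method of sieves recovers a Lipschitz $g$ on a fixed interval $I$. He maximizes the likelihood over combinations of $m_t$ basis functions, under a polylogarithmic bound on the coefficients. If $m_t\to\infty$ and $m_t=O(J(t)^{1-\delta})$, where $J(t)$ is the time spent in $I$, the maximizers converge to $g$ in $L^2(I)$ almost surely. His theorem does not say how probable an error larger than $\epsilon$ is, or whether another estimator could make it less probable.

This paper answers both questions on the logarithmic scale. The drift need only be locally square integrable. The sieve may be Geman's, or any increasing finite-dimensional convex sieve with dense union that satisfies the growth condition A3 below. The results are these.

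(1) When the process has spent time $n$ in $I$, the probability of an error larger than $\epsilon$ is $e^{-nB(\epsilon)+o(n)}$, where $B(\epsilon)>0$ is given by a variational formula. At every fixed $\epsilon$, no consistent estimator has a larger exponent.

(2) At a nonrandom time $t$ there is a dichotomy. If a certain eigenvalue is positive, the decay is again exponential, with the best exponent open to consistent estimators. Otherwise, and in particular under null recurrence, the error probability is logarithmically equivalent to the tail of the return time to $I$.

(3) The logarithm of the probability in (1) remains asymptotic to $-nB(\epsilon)$ when $\epsilon\to0$, provided $\epsilon$ dominates the approximation error and the stochastic error of the sieve.

Work on nonparametric drift estimation since [10] has mostly concerned errors of typical size. It includes entropy bounds on the rate of maximum likelihood (van Zanten [18]) and kernel rates without ergodicity (Loukianova and Loukianov [15]). For ergodic diffusions there are adaptive risk bounds (Comte, Genon-Catalot and Rozenholc [6], Aeckerle-Willems and Strauch [1]) and the exact minimax constant (Dalalyan [7]). These results do not determine $B(\epsilon)$. Nor does the usual analogy with Gaussian white noise, which suggests the exponent $\epsilon^2/2\sigma^2$ in (1). The true exponent is strictly smaller for every $\epsilon$, and is bounded as $\epsilon\to\infty$.

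The notion of optimality, and the change of measure behind the lower bound, are Bahadur's [3]. The closest precedent for attaining his bound at fixed $\epsilon$ is Kester and Kallenberg's theorem [13] on finite-dimensional convex exponential families. Shen [17] proved optimality of sieve estimators in the limit $\epsilon\to0$, for independent observations. Exact exponents are also known for the Ornstein–Uhlenbeck parameter (Florens-Landais and Pham [9]) and for kernel estimators of an invariant density (Lei [14]). I know of none for a nonparametric drift estimator in $L^2$.

The rate function below is built from that of Donsker and Varadhan [8]. The theorem does not follow from theirs by the contraction principle, because the drift is a logarithmic derivative of the occupation density. Two further tools are borrowed: local Gaussian widths, as in Chatterjee [5], and the white noise indexed by local time of Aïdékon, Hu and Shi [2].

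## 2. STATEMENT OF MAIN RESULT

Fix $I=[a,b]$. The Lipschitz condition of [10] is replaced by:

**A1.** The function $g$ is Borel and locally square integrable.

Let $\rho(x)$ be the multiple of $\exp(2\sigma^{-2}\int_0^xg)$ with $\int_I\rho=1$, and put $\theta(x)=\int_0^x1/\rho$. Recurrence is assumed as in [10]:

**A2.** $\theta(\pm\infty)=\pm\infty$.

Then (1.1) has a weak solution, unique in law, which is a recurrent regular diffusion [12, Section 5.5]. Write $\mu(dx)=\rho(x)dx$ on $I$, and $\|\cdot\|$ for the norm of $L^2(\mu)$. This is the measure used in [10]. Functions on $I$ are extended by zero inside integrals along the path. Put $J(t)=\int_0^t1_I(X_s)ds$ and

$$f_t(\alpha)=\exp\Big\{\int_0^t\alpha(X_s)\,dX_s-\frac12\int_0^t\alpha(X_s)^2ds\Big\},\qquad\alpha\in L^2(I).$$

Let $S_1\subset S_2\subset\cdots$ be nonempty, closed, convex, finite-dimensional subsets of $L^2(I)$ with dense union. The estimator $\hat g_t$ maximizes $f_t$ over $S_{m_t}$, and is arbitrary if there is no maximizer. Both $m_t$ and $\hat g_t$ are progressively measurable functions of the path. The index may be chosen from the data in any way, subject to

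$$\underline m(J(t))\le m_t\le\overline m(J(t))$$

for nonrandom nondecreasing integer-valued functions $\underline m,\overline m$.

Let $Z$ be the centred Gaussian process with covariance $\int\phi\psi\,d\mu$. Define

$$\gamma(\Phi)=E\sup_{\phi\in\Phi}Z(\phi),\qquad\gamma_m(r)=\gamma\big(\{\phi\in S_m-S_m:\|\phi\|\le r\}\big).$$

**A3.** As $n\to\infty$, $\underline m(n)\to\infty$ and $\gamma_{\overline m(n)}(1)=o(\sqrt n)$.

Convexity gives $\gamma_m(cr)\le c\gamma_m(r)$ for $c\ge1$. Different drifts give equivalent norms on $I$, so the Sudakov–Fernique comparison shows that A3 does not depend on $g$.

For example, let $\psi_1,\psi_2,\dots$ have dense span and satisfy $|\psi_j|\le1$. Let $d_m\uparrow\infty$, the value $\infty$ being allowed, and take

$$S_m=\Big\{\sum_{j\le m}z_j\psi_j:\sum_{j\le m}|z_j|\le d_m\Big\}.\tag{2.1}$$

Then $\gamma_m(r)\le\min(r\sqrt m,\,2d_m\sqrt{2\log2m})$. Hence the width condition holds for Geman's choice $d_m=k_1(\log m)^{k_2}$, $\overline m(n)=O(n^{1-\delta})$.

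Time will be measured by $A(t)=\int_0^tq(X_s)ds$. The *occupation clock* is $q=1_I$ and the *ordinary clock* is $q=1$. Put $\tau_n=\inf\{t:A(t)\ge n\}$.

Let $\mathcal U$ consist of the absolutely continuous functions on $\mathbb R$ whose derivative is square integrable and compactly supported. For $u\in\mathcal U$ set

$$Q(u)=\frac{\sigma^2\int_{\mathbb R}u'^2\rho}{2\int_{\mathbb R}u^2q\rho}$$

whenever the denominator is nonzero, with $Q(u)=0$ if it is infinite. Define

$$K(h)=\inf\{Q(u):u>0,\ \sigma^2u'/u=h-g\text{ a.e. on }I\},\qquad h\in L^2(I),$$

$$B(\epsilon)=\inf\{K(h):\|h-g\|>\epsilon\},\qquad\Lambda=\inf\{Q(u):u\text{ has a zero in }I\}.$$

These quantities depend on the clock. For the occupation clock,

$$K(h)=\frac1{2\sigma^2}\int_I(h-g)^2\,d\mu_h,$$

where $\mu_h$ is the measure $\mu$ belonging to the drift $h$. Finally, put $p=1/\int q\rho$ and let $B_0(\epsilon)=p\epsilon^2/2\sigma^2$ be the exponent suggested by white noise.

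**Proposition.** *Assume A1 and A2. Then $B(\epsilon)\le\Lambda<\infty$ for every $\epsilon>0$. If $\Lambda>0$, as is always the case for the occupation clock, then $p>0$ and*

$$\big(B_0(\epsilon)^{-1/2}+\Lambda^{-1/2}\big)^{-2}\le B(\epsilon)<B_0(\epsilon).$$

So, when $\Lambda>0$, we have $B\sim B_0$ as $\epsilon\to0$ and $B\to\Lambda$ as $\epsilon\to\infty$. The proof is in Section 3.

Let $T$ be the hitting time of $I$, let $P_y$ refer to the process started at $y$, and put

$$H(t)=P_{a-1}(T>t)+P_{b+1}(T>t).$$

The law with drift $g+\phi$ and starting point $x_0$ is denoted by $P^\phi$, and $P=P^0$.

**Theorem.** *Assume A1–A3, and let $\epsilon>0$.*

**(a)** *For either clock,*

$$\lim_{n\to\infty}\frac1n\log P\big(\|\hat g_{\tau_n}-g\|>\epsilon\big)=\lim_{n\to\infty}\frac1n\log P\Big(\sup_{t\ge\tau_n}\|\hat g_t-g\|>\epsilon\Big)=-B(\epsilon).$$

*More generally, let $O\subset L^2(I)$ be open with $\inf_OK\le\Lambda$. The events $\{\hat g_{\tau_n}\in O\}$ and $\{\hat g_t\in O\text{ for some }t\ge\tau_n\}$ both have probability $\exp(-n\inf_OK+o(n))$.*

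**(b)** *For either clock, let $\tilde g_n$ be any estimators based on the path up to $\tau_n$. Suppose they are consistent in $L^2(I)$, in probability, under $P^\phi$ for every $\phi\in C_c^\infty(\mathbb R)$. Then for every open $O$,*

$$\liminf_{n\to\infty}\frac1n\log P(\tilde g_n\in O)\ge-\inf_OK.$$

**(c)** *Suppose $\Lambda=0$ for the ordinary clock, as it is under null recurrence. Then, as $t\to\infty$,*

$$\log P(\|\hat g_t-g\|>\epsilon)\sim\log P\Big(\sup_{s\ge t}\|\hat g_s-g\|>\epsilon\Big)\sim\log H(t).$$

*If $\phi$ is smooth, supported in $I$, and $\|\phi\|>2\epsilon$, there is $c>0$ such that, for large $t$, every estimator based on the path up to $t$ satisfies*

$$P(\|\tilde g_t-g\|>\epsilon)+P^\phi(\|\tilde g_t-g-\phi\|>\epsilon)\ge cH(t).$$

**(d)** *Take the occupation clock. Suppose $\epsilon_n\to0$, $n\epsilon_n^2\to\infty$,*

$$\operatorname{dist}(g,S_{\underline m(n)})=o(\epsilon_n),\qquad\gamma_{\overline m(n)}(\epsilon_n)=o(\sqrt n\,\epsilon_n^2).$$

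*Then $\log P(\|\hat g_{\tau_n}-g\|>\epsilon_n)\sim-nB(\epsilon_n)\sim-n\epsilon_n^2/2\sigma^2$.*

The proof of (a) also gives almost sure convergence when the lower envelope $\underline m$ is dropped and one assumes only $m_t\to\infty$. It therefore contains the theorem of [10].

The general form of (a) applies to the $L^r(\mu)$ error for each $1\le r\le2$, as the proof of the Proposition shows. One estimator is thus optimal for all these losses and all $\epsilon$ at once. No exact exponent is claimed for sets with $\inf_OK>\Lambda$. For the sieve (2.1), the last condition in (d) holds whenever $\overline m(n)=o(n\epsilon_n^2)$.

As an illustration, take $g=0$. On the occupation clock, $B(\epsilon)$ rises to $\sigma^2\pi^2/(8(b-a)^2)$. On the ordinary clock, the error probability is $t^{-1/2+o(1)}$ for every $\epsilon$.

## 3. PROOF OF THE THEOREM

A linear change of time reduces everything to $\sigma=1$. The letters $c,C$ denote positive constants that may change from line to line.

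I use stochastic calculus as in [16], and the following facts about scalar diffusions [11]. Exit times from a bounded interval have exponential tails, uniformly in the starting point. The semigroup killed on $I$ is symmetric with respect to $\rho\,dx$. For $h_1,h_2\ge0$ with $\int h_1\rho<\infty$ and $0<\int h_2\rho\le\infty$, the ratio ergodic theorem gives

$$\int_0^th_1(X_s)ds\Big/\int_0^th_2(X_s)ds\longrightarrow\int h_1\rho\Big/\int h_2\rho\quad\text{a.s.}$$

Two Gaussian inequalities are needed [4]. If $\Phi$ is finite and lies in the ball of radius $r$, then $E\exp(z\max_\Phi Z)\le\exp(z\gamma(\Phi)+z^2r^2/2)$ for $z>0$. If $\Phi$ contains $N$ points at mutual distances at least $\eta$, then $\eta\sqrt{\log N}\le C\gamma(\Phi)$ (Sudakov).

Let $V_t(x)$ be the local time of the local martingale $\theta(X)$ at $\theta(x)$. It is jointly continuous, $V_\infty=\infty$, and $\int_0^th(X_s)ds=\int hV_t\rho\,dx$. In particular $\int V_t\,d\mu=J(t)$. Maxima and minima of $V_t$ are taken over $I$, and

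$$\omega_t(\eta)=\sup\{|V_t(y)-V_t(z)|:y,z\in I,\ |y-z|<\eta\}.$$

For $\phi\in L^2(I)$ put $N_t(\phi)=\int_0^t\phi(X_s)dW_s$ and

$$\ell_t(\phi)=\log\frac{f_t(g+\phi)}{f_t(g)}=N_t(\phi)-\frac12\int\phi^2V_t\,d\mu.$$

With $e_y=1_{(a,y]}/\rho$, Tanaka's formula gives

$$|V_t(z)-V_t(y)-2N_t(e_z-e_y)|\le2(\theta(b)-\theta(a)).\tag{3.1}$$

We use (3.1) only for $y,z$ in a fixed countable dense set $I_0\subset I$. The span of these $e_y$, of $g|_I$ and of the sieves has countable dimension. After discarding a null set, we may therefore take $N_t$ to be linear on this span and the preceding relations to hold for all $t$.

If $\min V_t>0$, then $\ell_t$ has a unique maximizer $\hat\phi$ over $S_m-g$. By concavity, $\ell_t$ is nondecreasing along the segment from any $\psi\in S_m-g$ to $\hat\phi$. Differentiating along it gives

$$N_t(\chi-\psi)\ge\int(\chi-\psi)\chi V_t\,d\mu\quad\text{for every }\chi\text{ on this segment}.\tag{3.2}$$

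Three lemmas are required, of which the second is the main one.

**Lemma 1.** *Let $\Phi$ be a countable or finite-dimensional subset of the ball of radius $r$ in $L^2(\mu)$. For $s,y>0$,*

$$P\Big(\exists t:\max V_t\le s,\ \sup_\Phi N_t>\sqrt s\,\gamma(\Phi)+y\Big)\le e^{-y^2/(2sr^2)}.\tag{3.3}$$

*There is $c>0$ such that, for each $\delta>0$, all sufficiently large $s$ and all $\eta>0$,*

$$P(\exists t:\max V_t\le s,\ \omega_t(\eta)>\delta s)\le e^{-c\delta^2s/\eta},\tag{3.4}$$

$$P(\exists t:J(t)\le s/3,\ \max V_t>s)\le e^{-cs}.\tag{3.5}$$

**Lemma 2.** *Fix either clock and let $0<\lambda'<\lambda<\Lambda$. There is an integer $k$ such that, for every large integer $n$, the following holds outside an event of probability at most $e^{-\lambda'n}$. Whenever $n\le A(t)\le n+1$:*

1. *$\min V_t\ge n/k$;*
2. *for every $k\le m\le\overline m(n+1)$, the maximizer $\alpha$ of $f_t$ over $S_m$ satisfies $K(\alpha)<\lambda$.*

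**Lemma 3.** *There is a continuous, concave, increasing, unbounded function $R$, with $R(0)=0$, such that for all $t\ge0$ and $0<\beta<1$,*

$$ce^{-R(t)}\le H(t)\le Ce^{-\beta R(t)}+Ce^{-c(1-\beta)t}.$$

We first prove the Proposition, then deduce the Theorem from the lemmas, and prove the lemmas last.

**Proof of the Proposition.** Clearly $\Lambda<\infty$. If $p=0$, then $K\equiv0$ and $\Lambda=0$, so assume $p>0$. If $u$ has a zero in $I$, then $\max_Iu^2\le(\theta(b)-\theta(a))\|u'\|^2$. Hence $\Lambda>0$ for the occupation clock.

Take $u$ with a zero in $I$ and $Q(u)$ close to $\Lambda$. We may assume $u\ge0$. Adding a small bump inside $I$ if necessary, we may also assume that $u$ does not vanish identically there. As $\eta\downarrow0$, $Q(u+\eta)\to Q(u)$, while the oscillation of $\log(u+\eta)$ on $I$ diverges. So the $L^1(\mu)$ norm of $u'/(u+\eta)$ diverges, and $B(\epsilon)\le\Lambda$.

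Now let $\Lambda>0$. Suppose $u>0$, $\int u^2q\rho=1$ and $\|u'/u\|>\epsilon$, and put $d=\min_Iu$. Then $d^2\epsilon^2\le2Q(u)$ and $\Lambda\int(u-d)^2q\rho\le Q(u)$. The triangle inequality in $L^2(q\rho)$ gives

$$1\le\frac d{\sqrt p}+\sqrt{Q(u)/\Lambda}\le\sqrt{Q(u)}\,\big(B_0(\epsilon)^{-1/2}+\Lambda^{-1/2}\big).$$

This is the lower bound.

For the strict upper bound, let $\phi$ equal $-s$ on the first third of $I$, $s$ on the second third, and zero elsewhere, with $s>0$ chosen so that $\|\phi\|=\epsilon$. Put $u=\exp\int_a^x\phi$. The $\mu$-average $z$ of $u^2$ over the support of $\phi$ is less than one, and $u=1$ off that support. Therefore $\int u'^2\rho=\epsilon^2z$ and $\int u^2q\rho>z/p$. So $Q(u)<B_0(\epsilon)$, and this remains true when $s$ is increased slightly. ∎

**Proof of (b).** Let $\phi\in C_c^\infty(\mathbb R)$ satisfy $(g+\phi)|_I\in O$, and put $u=\exp\int_0^x\phi$. The drift $g+\phi$ satisfies A1 and A2, and has speed density proportional to $u^2\rho$. By Girsanov's theorem, the log density of $P^\phi$ with respect to $P$ up to $\tau_n$ is

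$$Y_n=\int_0^{\tau_n}\phi(X_s)dW_s^\phi+\frac12\int_0^{\tau_n}\phi(X_s)^2ds,$$

where $W^\phi$ is a $P^\phi$-Brownian motion. The ratio ergodic theorem and the strong law for martingales give $Y_n/n\to Q(u)$, $P^\phi$-a.s. For $\delta>0$,

$$P(\tilde g_n\in O)\ge e^{-n(Q(u)+\delta)}P^\phi\big(\tilde g_n\in O,\ Y_n\le n(Q(u)+\delta)\big),$$

and the last probability tends to one.

For any positive $u\in\mathcal U$ with $(g+u'/u)|_I\in O$, approximate $u'/u$ in $L^2$ by smooth $\phi_j$ with a common compact support. The functions $u_j=u(0)\exp\int_0^x\phi_j$ satisfy $u_j/u\to1$ uniformly, so $Q(u_j)\to Q(u)$. Since $O$ is open, (b) follows. ∎

**Proof of (a).** The upper bound is trivial if $\inf_OK=0$. Otherwise take $0<\lambda'<\lambda<\inf_OK$ in Lemma 2. For large $n$, its first conclusion gives $m_t\ge\underline m(n/k)\ge k$. Also $m_t\le\overline m(n+1)$, because $J\le A$. Its second conclusion then gives $\hat g_t\notin O$. Summing over the unit intervals of the clock,

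$$P(\hat g_t\in O\text{ for some }t\ge\tau_n)\le Ce^{-\lambda'n}.$$

Next apply Lemma 2 with the occupation clock and $0<\lambda<B(\epsilon)$. By the Borel–Cantelli lemma there is $k$ such that, almost surely for all large $t$,

$$\text{for }k\le m\le\overline m(J(t)),\text{ the maximizer over }S_m\text{ is unique and within }\epsilon\text{ of }g.\tag{3.6}$$

This is the almost sure convergence announced after the Theorem. It holds equally under each $P^\phi$, with $g+\phi$ in place of $g$. So (b) applies to $\hat g_{\tau_n}$ for either clock and supplies the lower bound. Finally, the Proposition shows that $O=\{h:\|h-g\|>\epsilon\}$ satisfies $\inf_OK\le\Lambda$. ∎

**Proof of (c).** *Lower bounds.* Take $\phi$ as in the statement. Let $U$ be the first visit to $b+1$ after a large fixed time. Apply (3.6) under $P^\phi$, and recall that $P$ and $P^\phi$ are equivalent up to $U$. We obtain a constant $s$ and an event $E$, determined at time $U$ and with $P(E)>0$, on which:

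- $U\le s$ and $|\ell_U(\phi)|\le s$;
- for every $\underline m(J(U))\le m\le\overline m(J(U))$, the maximizer of $f_U$ over $S_m$ is unique and farther than $\epsilon$ from $g$.

For $t\ge s$, let $E_t$ be the part of $E$ on which $X$ avoids $I$ during $[U,t]$. Then $P(E_t)\ge P(E)P_{b+1}(T>t)$. On $E_t$ we have $f_t=f_U$ and $J(t)=J(U)$, so $\|\hat g_t-g\|>\epsilon$.

On the same event, $dP^\phi/dP\ge e^{-s}$ up to time $t$, and any estimator misses one of $g$ and $g+\phi$ by more than $\epsilon$. Repeating the argument at $a-1$ gives both the two-point bound and $P(\|\hat g_t-g\|>\epsilon)\ge cH(t)$.

*Upper bound.* Let $T^*=\sup\{t:\|\hat g_t-g\|>\epsilon\}$, with $\sup\emptyset=0$. By (a) for the occupation clock, $J(T^*)$ has an exponential tail.

Starting from $T_0=0$, let $T_1,T_2,\dots$ be the alternate hitting times of $I$ and of $\{a-1,b+1\}$. On a leg starting at $a$ or $b$, the increment $\Delta J$ satisfies $E[e^{-\Delta J}\mid\text{past}]\le e^{-c}$. Markov's inequality gives $P(J(T_j)\le cj)\le Ce^{-cj}$ for small enough $c$. Consequently

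$$P(T_j\le T^*)\le Ce^{-cj}.\tag{3.7}$$

Given the past, each $T_j-T_{j-1}$ has tail at most $C(H(t)+e^{-ct})$. For the first leg, note that $P_{b+1}(T>t)\ge cP_{x_0}(T>t)$ if $x_0>b$, by the strong Markov property at the hitting time of $x_0$. The case $x_0<a$ is symmetric.

Fix $0<\beta<\beta'<1$ and put $R_\eta(t)=\min(R(t),\eta t)$. This function is concave and vanishes at zero, so it is subadditive. By Lemma 3, the conditional tails of the legs are at most $Ce^{-\beta'R_{\eta_0}(t)}$ for some $\eta_0>0$. The legs are therefore conditionally stochastically dominated by one variable $Y$ with $Ee^{\beta R_{\eta_0}(Y)}<\infty$.

Dominated convergence gives $z_\eta:=Ee^{\beta R_\eta(Y)}\to1$ as $\eta\downarrow0$. Subadditivity gives $P(T_j>t)\le z_\eta^je^{-\beta R_\eta(t)}$. For small $\eta$, (3.7) now yields

$$P(T^*\ge t)\le\sum_{j\ge1}P(T_{j-1}\le T^*)^{1-\beta}P(T_j>t)^\beta\le Ce^{-\beta^2R_\eta(t)}.$$

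The ratio $R(t)/t$ is nonincreasing. A positive limit would make this bound exponential, contradicting (a), since $B(\epsilon)\le\Lambda=0$ for the ordinary clock. So $R_\eta(t)=R(t)$ for large $t$, and $P(T^*\ge t)\le CH(t)^{\beta^2}$. Since $H(t)\to0$, letting $\beta\uparrow1$ completes the proof. ∎

**Proof of (d).** Fix $0<\delta<1/2$. Write $N=N_{\tau_n}$, $S=S_{\overline m(n)}$ and $\hat\phi=\hat g_{\tau_n}-g$. By (3.4), (3.5) and $\int V_{\tau_n}d\mu=n$, we have $\max|V_{\tau_n}-n|\le\delta n$ outside an event of probability $Ce^{-cn}$. That event is negligible here, and we work on its complement.

Choose $\psi_n\in S_{\underline m(n)}-g$ with $\|\psi_n\|=o(\epsilon_n)$. If $\|\hat\phi\|>\epsilon_n$, the segment from $\psi_n$ to $\hat\phi$ contains a point $\chi$ with $\|\chi-\psi_n\|=\epsilon_n-\|\psi_n\|$. By (3.2),

$$N(\chi-\psi_n)\ge(1-\delta-o(1))n\epsilon_n^2.$$

Apply (3.3) to the elements of $S-S$ of norm at most $\epsilon_n$. The probability of this event is at most $\exp\{-(1-\delta-o(1))^2n\epsilon_n^2/(2+2\delta)\}$.

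For the lower bound, fix a nonzero $\psi\in\bigcup_mS_m-g$. If $n$ is large and $\|\hat\phi\|\le\epsilon_n$, then (3.2) gives

$$N(\psi)\le N(\hat\phi)+(1+\delta)n\epsilon_n\|\psi\|.$$

The elements of $S-g$ of norm at most $\epsilon_n$ have width at most $\gamma_{\overline m(n)}(2\epsilon_n)$. By (3.3), $N\le7n\epsilon_n^2$ on them, outside an event of probability $e^{-12n\epsilon_n^2}$. Off the exceptional events, therefore, $N(\psi)/\|\psi\|>(1+2\delta)n\epsilon_n$ implies $\|\hat\phi\|>\epsilon_n$.

By the Dambis–Dubins–Schwarz theorem, $N(\psi)/\|\psi\|$ is the value of a standard Brownian motion $w$ at a time in $[(1-\delta)n,(1+\delta)n]$. The probability that $w$ exceeds $(1+2\delta)n\epsilon_n$ throughout this interval is at least

$$c\,P\big(w_{(1-\delta)n}>(1+2\delta)n\epsilon_n+\sqrt n\big)=\exp\Big\{-\frac{(1+2\delta)^2+o(1)}{2(1-\delta)}\,n\epsilon_n^2\Big\}.$$

This dominates the exceptional probabilities. Let $\delta\downarrow0$ and use the Proposition. ∎

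We turn to the lemmas.

**Proof of Lemma 1.** Following [2], put

$$\tilde N_t(\phi)=\int_0^t\phi(X_v)1\{V_v(X_v)\le s\}\,dW_v.$$

By the occupation formula, its total quadratic variation is

$$\int\phi(x)^2\int_0^\infty1\{V_v(x)\le s\}\,d_vV_v(x)\,\mu(dx)=s\|\phi\|^2.$$

This is nonrandom, so $\tilde N_\infty(\phi)$ is Gaussian. By linearity, $\tilde N_\infty$ has the law of $\sqrt sZ$. Moreover $\tilde N_t=N_t$ as long as $\max V_t\le s$.

For finite $\Phi$, apply Doob's inequality to the submartingale $\exp(z\max_\Phi\tilde N_t)$. The probability in (3.3) is then at most $\exp(-zy+z^2sr^2/2)$. Take $z=y/(sr^2)$, and pass to general $\Phi$ through finite subsets.

For (3.4), take $\Phi=\{e_z-e_y:y,z\in I_0,\ |y-z|<\eta\}$. Here $r^2\le C\eta$. Also $\gamma(\Phi)\le C$, since $Z(e_y)$ is a Brownian motion at time $\theta(y)-\theta(a)$. For large $s$, (3.1) shows that $\omega_t(\eta)>\delta s$ implies $\sup_\Phi N_t>\sqrt s\gamma(\Phi)+\delta s/4$. Now apply (3.3).

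On the event in (3.5), there is a time at which $\max V=s$ and $\min V\le s/3$. So (3.5) follows from (3.4) with $\delta=1/2$ and $\eta=2(b-a)$. ∎

**Proof of Lemma 2.** Put $\delta=(\lambda-\lambda')/4$.

*Step 1: accounting for time outside $I$.* Define

$$\kappa_b=\sup\Big\{\int_b^\infty\big(\lambda qu^2-\tfrac12u'^2\big)\rho:u\in\mathcal U,\ u(b)=1\Big\},$$

and define $\kappa_a$ in the same way on $(-\infty,a]$. Both are nonnegative, and both vanish for the occupation clock. Replacing $u$ by $\max(|u|,1)$ shows that the suprema may be restricted to $u\ge1$.

They are also finite. Write $u=1+z$ on $[b,\infty)$ and extend $z$ by zero. By the definition of $\Lambda$, the integral is at most $\int_b^\infty(\lambda(1+z)^2-\Lambda z^2)q\rho$. This is bounded above because $\lambda<\Lambda$ and $p>0$.

For continuous $v$ on $I$ put

$$G(v)=\lambda\int v\,d\mu+\kappa_av(a)+\kappa_bv(b).$$

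For absolutely continuous $u\ge0$ on $I$,

$$\tfrac12\|u'\|^2<G(u^2)\quad\Longrightarrow\quad u>0\text{ on }I\ \text{ and }\ K(g+u'/u)<\lambda.\tag{3.8}$$

Indeed, extend $u$ by nearly extremal functions for $\kappa_a$ and $\kappa_b$, multiplied by $u(a)$ and $u(b)$. The extension has $Q<\lambda<\Lambda$. It therefore has no zero in $I$, and so is positive everywhere.

On $[b,\infty)$ solve the linear equation

$$(\rho F')'=-2\lambda q\rho F,\qquad F(b)=1,\qquad(\rho F')(b)=2\kappa,$$

first with $\kappa>\kappa_b$. If $F(z)=0$, integration by parts gives $\int_b^z(\lambda qF^2-\frac12F'^2)\rho=\kappa$, contradicting the definition of $\kappa_b$. So $F>0$ and $\rho F'$ is nonincreasing. A negative value of $\rho F'$ would force $F\to-\infty$, by A2. Hence $F\ge1$, and by continuity this also holds for $\kappa=\kappa_b$.

Use this last solution on $[b,\infty)$, its analogue with $(\rho F')(a)=-2\kappa_a$ on $(-\infty,a]$, and $F=1$ on $I$. Set

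$$D_t=\lambda A(t)-G(V_t)=\lambda\int_0^t(q1_{I^c})(X_s)ds-\kappa_aV_t(a)-\kappa_bV_t(b).$$

The Itô–Tanaka formula for $F\circ\theta^{-1}$ gives $dF(X_t)=F'(X_t)dW_t-F(X_t)dD_t$. For $\phi\in L^2(I)$ we have $F'\phi=0$ almost everywhere. Thus $F(X_t)\exp(D_t+\ell_t(\phi))$ is a positive local martingale. Since $F\ge1$, the maximal inequality gives

$$P\big(\exists t:\ell_t(\phi)>G(V_t)-\lambda A(t)+y\big)\le F(x_0)e^{-y}.\tag{3.9}$$

*Step 2: uniformity over the sieve.* By (3.5), choose $L$ so that, for large $n$, $\max V_t\le Ln$ whenever $A(t)\le n+1$, except with probability $e^{-\lambda n}$. By (3.4), choose for each $j$ a number $\eta_j>0$ so that, for large $n$, $\omega_t(\eta_j)\le n/j$ at these times, except with a further probability $e^{-\lambda n}$.

Let $\mathcal D_0\subset\bigcup_mS_m-g$ be countable and dense in $L^2(I)$. Let $\mathcal D$ be the rational span of $\mathcal D_0$ and of the $e_y$, $y\in I_0$. Enumerate $\mathcal D$, and put

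$$\Phi_{n,k}=\{\phi\in S_{\overline m(n+1)}-g:\|\phi\|\le k\}.$$

Let $E_{n,k}$ be the event that, whenever $n\le A(t)\le n+1$, we have $\max V_t\le Ln$, $\omega_t(\eta_j)\le n/j$ for $j\le k$, and

$$\ell_t(\phi)\le G(V_t)-\delta n\tag{3.10}$$

for all $\phi\in\Phi_{n,k}$ and for the first $k$ elements of $\mathcal D$. We claim that for each fixed $k$,

$$P(E_{n,k}^c)\le e^{-\lambda'n}\quad\text{for large }n.\tag{3.11}$$

Choose $0<\eta\le1$ with $Lk\eta\le\delta$ and $\delta^2/(8L\eta^2)\ge\lambda$. The width of $\Phi_{n,k}$ is at most $\gamma_{\overline m(n+1)}(2k)=o(\sqrt n)$. By Sudakov's inequality, $\Phi_{n,k}$ contains an $\eta$-net with $e^{o(n)}$ points.

Apply (3.9), with $y=(\lambda-3\delta)n$, to these points and to the first $k$ elements of $\mathcal D$. Except with probability $e^{-(\lambda-3\delta)n+o(n)}$, they all satisfy $\ell_t\le G(V_t)-3\delta n$ whenever $A(t)\ge n$.

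If $\phi'$ is the net point nearest to $\phi\in\Phi_{n,k}$, then $\phi-\phi'$ lies in a set of radius $\eta$ and width $\gamma_{\overline m(n+1)}(\eta)=o(\sqrt n)$. By (3.3), except with probability $e^{-\lambda n}$, all these differences satisfy $N_t(\phi-\phi')\le\delta n$ while $\max V_t\le Ln$. The quadratic terms of $\ell_t(\phi)$ and $\ell_t(\phi')$ differ by at most $Lk\eta n\le\delta n$. This gives (3.10), and hence (3.11).

*Step 3: a deterministic argument.* It now suffices to find $k$ such that both conclusions of the lemma hold on $E_{n,k}$ for every $n\ge k$. Suppose there is none. For each $k$, choose $n_k\ge k$, a path in $E_{n_k,k}$, and a time $t_k$ with $n_k\le A(t_k)\le n_k+1$ at which one of the conclusions fails. On that path put

$$v_k=V_{t_k}/n_k,\qquad\xi_k=N_{t_k}/n_k.$$

We pass to subsequences without relabelling.

The $v_k$ are bounded and equicontinuous, so we may assume $v_k\to v\ge0$ uniformly on $I$. For $\psi\in\mathcal D$, (3.10) applied to $\pm\psi$ shows that $\xi_k(\psi)$ is bounded. By a diagonal argument, $\xi_k(\psi)\to\xi(\psi)$ for every $\psi\in\mathcal D$, and

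$$\xi(\psi)-\frac12\int\psi^2v\,d\mu\le G(v)-\delta.\tag{3.12}$$

The map $\xi$ is linear over the rationals and, by (3.12), bounded on the unit ball of $\mathcal D$. Hence $\xi(\psi)=\int\psi\zeta\,d\mu$ for some $\zeta\in L^2(I)$, and (3.12) extends to all $\psi\in L^2(I)$. By (3.1), $v(z)-v(y)=2\int_y^z\zeta\,dx$. So $v$ is absolutely continuous with $v'=2\zeta$.

Taking $\psi=\zeta/(v+\eta)$ in (3.12), for $\eta>0$, gives

$$\tfrac12\big\|(\sqrt{v+\eta})'\big\|^2\le G(v)-\delta.$$

Letting $\eta\downarrow0$, we find that $u=\sqrt v$ is absolutely continuous and obeys the same bound. By (3.8), $v>0$ on $I$.

The first conclusion of the lemma therefore holds for large $k$. So the second fails: for some $k\le m_k\le\overline m(n_k+1)$, the maximizer $g+\phi_k$ over $S_{m_k}$ has $K(g+\phi_k)\ge\lambda$.

Fix $\psi\in\mathcal D_0$. For large $k$ it lies in $S_{m_k}-g$ and has norm less than $k$. Let $\chi$ be on the segment from $\psi$ to $\phi_k$, with $\|\chi\|\le k$. Then (3.2) and (3.10) give

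$$\xi_k(\psi)-\int\psi\chi v_k\,d\mu+\frac12\int\chi^2v_k\,d\mu\le G(v_k)-\delta.\tag{3.13}$$

Since the $v_k$ are eventually bounded away from zero, (3.13) bounds $\|\chi\|$ independently of $k$. For large $k$ the segment consequently cannot reach the sphere of radius $k$. Thus the $\phi_k$ are bounded, and (3.13) holds with $\chi=\phi_k$.

We may assume that $\phi_k\to\phi$ weakly and that $\frac12\int\phi_k^2v\,d\mu$ converges to a number $M$. Passing to the limit in (3.13),

$$\int\psi(\zeta-\phi v)\,d\mu+M\le G(v)-\delta\qquad(\psi\in\mathcal D_0).$$

A continuous linear functional that is bounded above on a dense set is zero. Therefore

$$\phi=\zeta/v=u'/u,\qquad M\le G(u^2)-\delta.$$

Put $u_k(x)=u(a)\exp\int_a^x\phi_k$. Weak convergence gives $u_k\to u$ pointwise, and boundedness of the $\phi_k$ makes the convergence uniform. Hence

$$\tfrac12\|u_k'\|^2=\tfrac12\int\phi_k^2u_k^2\,d\mu\to M,\qquad G(u_k^2)\to G(u^2).$$

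For large $k$, (3.8) now gives $K(g+\phi_k)<\lambda$, a contradiction. ∎

**Proof of Lemma 3.** Put $\Gamma=[a-2,a-1]\cup[b+1,b+2]$ and $\Gamma'=\mathbb R\setminus(a-1,b+1)$. Let $h(y)=E_y\int_0^T1_\Gamma(X_s)ds$. For $y>b$,

$$h(y)=2\int_{b+1}^{b+2}\big(\theta(y\wedge z)-\theta(b)\big)\rho(z)\,dz,$$

and there is a similar formula for $y<a$. So $h$ is bounded, and is bounded away from zero on $\Gamma'$. Define

$$\pi(t)=\int_\Gamma E_y[h(X_t);T>t]\,\rho(y)dy=\int_t^\infty\!\!\int_\Gamma P_y(X_s\in\Gamma,\ T>s)\,\rho(y)dy\,ds.$$

By the spectral theorem for the killed semigroup, $\pi$ is a mixture of decreasing exponentials. It is therefore positive, continuous and log-convex, and it decreases to zero. Take $R=-\log(\pi/\pi(0))$.

Starting from the nearer of $a-1$ and $b+1$, the process hits any given $y\in\Gamma$ before $I$ with probability at least $c$. Hence $P_y(T>t)\le CH(t)$ on $\Gamma$. This gives $\pi(t)\le CH(t)$, which is the first inequality.

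For the second, let $r(t)$ be the $P_{b+1}$-probability of visiting $\Gamma'$ during $[t,T)$. A path from $y\in[b+1,b+2]$ passes through $b+1$ before $T$, so the corresponding probability from $y$ is at least $r(t)$. The strong Markov property at the first such visit gives $\pi(t)\ge cr(t)$.

If $T>t$ and there is no visit to $\Gamma'$ during $[\beta t,T)$, the path from $b+1$ stays in $(b,b+1)$ throughout $[\beta t,t]$. Therefore

$$P_{b+1}(T>t)\le C\pi(\beta t)+Ce^{-c(1-\beta)t}.$$

The same holds from $a-1$, and concavity gives $R(\beta t)\ge\beta R(t)$. ∎
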